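# The Optimal Meso-scale in Generalization Bounds from the Two-scale Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datres, Leonardi, Figalli and Sutter proved that their two-scale effective dimension $d_\zeta(\varepsilon)$ bounds the generalization error of $C^{1,1}$ models at rate $(\log n/n)^{3/8}$, provided the meso-scale exponent satisfies $\zeta\ge 2/3$. We show that for models of smoothness $s>1$ every $\zeta\ge 1/s$ is admissible, in a stronger inequality. Throughout the moderate deviation range, the probability of a uniform deviation exceeds the largest probability of *the same* deviation at a single parameter by a factor of at most $H\varepsilon^{-d_\zeta(\varepsilon)}$. The rate improves to $(\log n/n)^{1/2}$, and neither a Lipschitz Fisher matrix nor a lower bound on the densities is needed. In every dimension $d\ge3$ the threshold $1/s$ is optimal and the factor is attained up to logarithms. For analytic models one can take $\zeta=0$ at a polylogarithmic cost.

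## 1 Introduction

Large parametric models often have many directions in which the parameters barely affect the predictions. Effective dimensions use the Fisher information matrix to discount these directions [1, 2, 3]. To handle degenerate Fisher matrices, Datres, Leonardi, Figalli and Sutter [4] introduced the *two-scale effective dimension* (2sED) $d_\zeta(\varepsilon)$, which depends on a micro-scale $\varepsilon$ and a meso-scale $\varepsilon^\zeta$.

Their main theorem concerns $C^{1,1}$ models with densities bounded above and below, a Lipschitz Fisher matrix and a bounded Lipschitz loss. For $\zeta\in[2/3,1)$, $\gamma\in(0,1]$ and large $n$, it bounds the gap between the population risk $R$ and the empirical risk $R_n$ by

$$
\mathbb P\big(\|R-R_n\|_\infty\ge C_0\varepsilon_n\big)\le H_0\,\varepsilon_n^{-d_\zeta(\varepsilon_n)}\,n^{-K_0/\gamma},\qquad \varepsilon_n=\Big(\frac{\log n}{\gamma n}\Big)^{3/8}. \tag{1}
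$$

Since $d_\zeta\ge\zeta d$, this bound always charges for two thirds of the $d$ parameters. The experiments of [4] use $\zeta=0$, which (1) does not cover.

Classical chaining already gives the rate $n^{-1/2}$ for these models. Moreover, any polynomial prefactor can be absorbed by weakening the exponential term. So the question of which $\zeta$ is correct becomes meaningful only when that term is not weakened. We therefore ask three things of a generalization bound:

- **(G1)** apart from the complexity factor, it should lose nothing against the deviation probability of a single parameter;
- **(G2)** its constants should depend explicitly on the model, and allow the Fisher matrix to degenerate;
- **(G3)** its meso-scale exponent should be as small as possible.

**Our contributions.** Theorem 5.1 meets (G1) and (G2) for every $\zeta\ge1/s$, where $s$ is the smoothness of the model. Under the hypotheses of [4] it gives $\zeta\ge1/2$ in place of $\zeta\ge2/3$, and the rate exponent $1/2$ in place of $3/8$ (Corollary 5.2). For analytic models it gives $\zeta=0$ up to logarithms (Corollary 5.4). Theorem 6.1 establishes (G3).

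## 2 Related works

The one-scale effective dimension is due to [1]. The bounds of [2, 3] assume that the logarithm of the Fisher matrix is Lipschitz, and (1) removed that assumption. More recent spectral bounds are local to a reference parameter [5], or are evaluated at a trained model [6, 7]. Our bound, like (1), is uniform over the parameter space.

The closest general result is Talagrand's [8, Theorem 1.3]. For a $[0,1]$-valued class with $L^2$ covering numbers at most $(A/\varepsilon)^m$ for all scales and all probability measures, it bounds the probability of a uniform deviation $u/\sqrt n$ by $(C_Au/\sqrt m)^me^{-2u^2}$. A Lipschitz parametrization gives $m=d$. We replace $m$ by the 2sED of the population Fisher matrix at a single scale, and $e^{-2u^2}$ by the exact pointwise probability.

Our proofs use several earlier ideas.

- Taylor approximation on cubes of side $\varepsilon^{1/s}$, followed by an algebraic estimate, is Yomdin's method for the quantitative Sard theorem [9]. We need a version for Hilbert-valued maps, with an averaged Jacobian and constants only exponential in $d$.
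- Zhang and Kileel [10] cover polynomial images in terms of degrees and dimensions, and derive generalization bounds. Their estimates do not involve the Jacobian. Our covering argument also adapts Dudley's random separation argument [11] and the random projection of doubling sets [12].
- Partitioning a class into small pieces is central to [8]. Bounding exponential moments on each piece by tilting and concentration is the method of Grünwald and Mehta [13], who extend work of Opper and Haussler.
- The pointwise tail estimate follows Bahadur and Ranga Rao [14], and our choice of a center in each piece is a form of the dominating point [15].
- Our lower bounds use disjoint rescaled bumps, as is customary for Sard-type theorems.

## 3 Preliminaries

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with law $P$, and write $Pg=\mathbb E\,g(Z_1)$. Let $p(y|x)$ be the conditional density of $Y_1$ given $X_1$ with respect to a fixed $\sigma$-finite measure $dy$. A model is a family of conditional densities $p_\theta(y|x)$ with $\theta\in\Theta=[0,1]^d$. Its Fisher matrix is

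$$
F(\theta)=\mathbb E\int_{\{p_\theta(y|X_1)>0\}}\frac{(\nabla_\theta p_\theta(y|X_1))^{\otimes2}}{p_\theta(y|X_1)}\,dy .
$$

We write $\mathbb E_\theta$ for the Lebesgue average over $\Theta$. We assume $\tau:=\mathbb E_\theta[\operatorname{Tr}F]/d\in(0,\infty)$ and put $\hat F=F/\tau$. The normalization in [4] is $\tau=1$.

A loss is a continuous function $\mathfrak L:[0,\infty)^2\to[0,\infty)$ that vanishes exactly on the diagonal. Set

$$
\ell_\theta(x,y)=\mathfrak L\big(p_\theta(y|x),p(y|x)\big),\qquad R(\theta)=P\ell_\theta,\qquad R_n(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(Z_i).
$$

The generalization error is $\|R-R_n\|_\infty=\sup_\theta|R(\theta)-R_n(\theta)|$. We compare its tail with the largest pointwise tail,

$$
\pi_n(t)=\sup_{\theta\in\Theta}\mathbb P\big(|R(\theta)-R_n(\theta)|\ge t\big).
$$

We also put $v_\theta^2=\operatorname{Var}\ell_\theta(Z_1)$, $v=\sup_\theta v_\theta$ and $\psi_\theta(\lambda)=\log Pe^{\lambda(\ell_\theta-R(\theta))}$. Unless stated otherwise, $C,c>0$ are universal constants that may change from line to line.

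## 4 The two-scale effective dimension

**Definition 4.1** ([4]). For $0<\varepsilon<1$ and $0\le\zeta<1$,

$$
d_\zeta(\varepsilon)=\zeta d+\frac{\log\mathbb E_\theta\det\big(I+\varepsilon^{\zeta-1}\hat F(\theta)^{1/2}\big)}{|\log\varepsilon|}.
$$

Equivalently,

$$
\varepsilon^{-d_\zeta(\varepsilon)}=\mathbb E_\theta\det\big(\varepsilon^{-\zeta}I+\varepsilon^{-1}\hat F(\theta)^{1/2}\big). \tag{2}
$$

**Remark 4.2.** By (2), $d_\zeta(\varepsilon)$ increases with $\zeta$. If $\hat F$ has rank at most $\hat r$ and eigenvalues at most $\mu$ everywhere, then

$$
1\le\varepsilon^{-d_\zeta(\varepsilon)}\le(1+\sqrt\mu)^{\hat r}\,\varepsilon^{-\hat r-\zeta(d-\hat r)}. \tag{3}
$$

Thus $\zeta$ is the weight given to a direction that the Fisher matrix does not see.

## 5 Generalization bounds

Let $s=k+\beta$, where $k\ge1$ is an integer and $0<\beta\le1$. Derivatives in $\theta$ are normed as multilinear forms on $(\mathbb R^d,|\cdot|_\infty)$. Our hypotheses are:

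- **(i)** for all $(x,y)$, the map $\theta\mapsto p_\theta(y|x)$ is $C^k$, and
$$\|D^kp_\theta(y|x)-D^kp_{\theta'}(y|x)\|\le k!\,\alpha\sqrt d\,M\,|\theta-\theta'|_\infty^\beta;$$
- **(ii)** $p(y|x)\le\alpha$ and $p_\theta(y|x)\le\alpha$ for all $x,y,\theta$;
- **(iii)** $\mathfrak L$ is $\Lambda$-Lipschitz in its first argument;
- **(iv)** $\zeta\in[1/s,1)$.

The factor $k!\,\alpha\sqrt d$ in (i) only fixes the normalization of $M$. By (ii) and (iii),

$$0\le\ell_\theta\le B:=\Lambda\alpha .$$

The hypotheses of [4] imply (i)–(iv) with $s=2$. Indeed, joint densities in $[\alpha_1,\alpha_2]$ have conditional densities at most $\alpha_2/(\alpha_1|\mathcal Y|)$, where $\mathcal Y$ is the output space.

**Theorem 5.1.** *There is a universal constant $C$ with the following property. Assume (i)–(iv), let $n\ge1$, and set*

$$
H=(es)^{Cd}\max\{1+M^{1/s},\sqrt\tau\}^d .
$$

*(a) If $v>0$, $\;v/\sqrt n\le t\le10^{-4}v^2/B$ and $\varepsilon=v^2/(Bt\sqrt n)$, then*

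$$
\pi_n(t)\le\mathbb P\big(\|R-R_n\|_\infty\ge t\big)\le H\,\varepsilon^{-d_\zeta(\varepsilon)}\,\pi_n(t). \tag{4}
$$

*(b) If $1/(B\sqrt n)<|\lambda|\le4/B$ and $\varepsilon=1/(B|\lambda|\sqrt n)$, then*

$$
\mathbb E\sup_{\theta\in\Theta}\exp\Big(n\lambda\big(R_n(\theta)-R(\theta)\big)-n\psi_\theta(\lambda)\Big)\le H\,\varepsilon^{-d_\zeta(\varepsilon)}. \tag{5}
$$

Appendices A and B contain the proof. Part (b) covers deviations beyond the range of (a), and gives the following counterpart of (1).

**Corollary 5.2.** *Assume (i)–(iv), and let $n\ge2$, $\gamma\in(0,1]$ and $\eta_n=\frac14(\gamma/\log n)^{1/2}$. Then*

$$
\mathbb P\bigg(\|R-R_n\|_\infty\ge B\Big(\frac{\log n}{\gamma n}\Big)^{1/2}\bigg)\le2H\,\eta_n^{-d_\zeta(\eta_n)}\,n^{-2/\gamma}. \tag{6}
$$

*Moreover, for every $x>0$, with probability at least $1-e^{-x}$ all $\theta\in\Theta$ satisfy*

$$
R(\theta)\le2R_n(\theta)+\frac Bn\Big(d_\zeta(n^{-1/2})\log n+2\log H+2x\Big). \tag{7}
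$$

*Proof.* Put $a=(\log n/(\gamma n))^{1/2}$. If $a>1$, the event in (6) is empty. Otherwise apply Markov's inequality to (5) with $\lambda=\pm4a/B$, and use Hoeffding's lemma $\psi_\theta(\lambda)\le\lambda^2B^2/8$.

For (7), take $\lambda=-1/B$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the exponent in (5) is at least $n(R(\theta)/2-R_n(\theta))/B$. Apply Markov's inequality again. ∎

**Remark 5.3.** Under the hypotheses of [4] the Fisher matrix is bounded. By (3), the prefactor in (6) is then $O((\log n/\gamma)^{d/2})$, and hence $O(n^{1/\gamma})$. So (6) implies (1) with $C_0=B$ and $K_0=1$. The right side of (6) tends to zero for every $\gamma\in(0,1]$, while [4] obtains this only below a model-dependent value of $\gamma$.

Because $H$ is polynomial in $s$, we can let $s$ depend on the scale.

**Corollary 5.4.** *Assume (ii), (iii), and $\|D^jp_\theta(y|x)\|\le j!\,\alpha A^j$ for all $j\ge1$ and all $x,y,\theta$. Then (4) and (5) hold with $\zeta=0$ and*

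$$
H=(2+|\log\varepsilon|)^{Cd}\max\{1+A,\sqrt\tau\}^d .
$$

*Proof.* Take $s=2+\lfloor|\log\varepsilon|\rfloor$. Then (i) holds with $M=sA^s$, and $M^{1/s}\le2A$. Since $\varepsilon^{-1/s}\le e$, formula (2) gives $\varepsilon^{-d_{1/s}(\varepsilon)}\le e^d\varepsilon^{-d_0(\varepsilon)}$. Apply Theorem 5.1 with $\zeta=1/s$. ∎

**Remark 5.5.** By compactness and Cauchy's estimates, Corollary 5.4 applies to softmax classifiers built on feed-forward networks with tanh or sigmoid activations and a compact input set. For a fixed network, the remainder in (7) becomes $\frac Bn\big(\hat r\log n+O(d\log\log n)+2x\big)$. Its leading term depends on the Fisher rank $\hat r$ rather than on $d$.

## 6 Optimality of the meso-scale

For a model with $v>0$ and a scale $0<\varepsilon\le v/B$, define

$$
\mathcal U(\varepsilon)=\liminf_{n\to\infty}\frac{\mathbb P(\|R-R_n\|_\infty\ge t_n)}{\pi_n(t_n)},\qquad t_n=\frac{v^2}{B\varepsilon\sqrt n}.
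$$

Theorem 5.1 gives $\mathcal U(\varepsilon)\le H\varepsilon^{-d_{1/s}(\varepsilon)}$.

**Theorem 6.1.** *Let $s>1$.*

*(a) If $d\ge3$, there are scales $\varepsilon_j\to0$ and a sequence of models satisfying (i)–(iii), with $M,\alpha,\Lambda,v$ independent of $j$ and $\tau$ bounded away from $0$ and $\infty$, such that the $j$-th model has*

$$
\mathcal U(\varepsilon_j)\ge\frac{c_{d,s}}{|\log\varepsilon_j|^{d}}\;\varepsilon_j^{-(d-2)(1/s-\zeta)}\;\varepsilon_j^{-d_\zeta(\varepsilon_j)}\qquad\text{for all }\zeta\in[0,1/s].
$$

*(b) If $d>s$, there is a single model satisfying (i)–(iii) such that*

$$
\limsup_{\varepsilon\to0}\,\varepsilon^{d_\zeta(\varepsilon)}\,\mathcal U(\varepsilon)=\infty\qquad\text{whenever }\ 0\le\zeta<\frac1s-\frac{s-1}{s(d-1)}.
$$

*All these models have densities in $[1/4,7/4]$. For $s\ge2$ their Fisher matrices are uniformly Lipschitz.*

The proof is in Appendix C.

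**Remark 6.2.** Part (a) shows that (4) is attained up to logarithms at $\zeta=1/s$. It also shows that (4) fails for every $\zeta<1/s$ if $H$ depends only on $d$, $s$ and bounds for the constants in the hypotheses. In particular, the threshold for the class of models in [4] is exactly $1/2$. Part (b) shows that letting $H$ depend arbitrarily on the model lowers the threshold by less than $1/(d-1)$.

## 7 Conclusions

The 2sED bounds the cost of passing from one parameter to all parameters, at an unchanged deviation level. The admissible meso-scale is determined by smoothness: it is $\varepsilon^{1/s}$ for models of smoothness $s$, and of order one, up to logarithmic losses, for analytic models. This supports the choice $\zeta=0$ for networks with analytic activations. For general $C^{1,1}$ models with $d\ge3$, inequality (4) fails with that choice.

**Limitations and future perspectives.** The constant $H$ is exponential in $d$. As with (1), the bounds are therefore informative only when $n$ is large compared with $d$. We have not optimized the universal constants. Our results do not cover nonsmooth activations or the layerwise lower 2sED of [4]. The exact threshold for model-dependent constants remains open within the interval left by Theorem 6.1(b).

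## Appendix A. The covering estimate

Put $\bar d=d\log(ek)$, so that $d\le\bar d$ and $e^{C\bar d}\le(es)^{Cd}$. A set is *$\rho$-separated* if its distinct points are at distance at least $\rho$. Besides Sard's theorem and the area formula, we use two algebraic facts.

- **Warren's bound** [16]. If $q\ge d$, then $q$ real polynomials of degree at most $k$ on $\mathbb R^d$ realize at most $(4ekq/d)^d$ sign patterns in $\{-1,1\}^q$.
- **Bézout's inequality.** The number of nondegenerate solutions of a square polynomial system is at most the product of the degrees.

**Lemma A.1.** *Let $T$ be a polynomial map of degree at most $k$ from $\mathbb R^d$ to a real Hilbert space, and let $0<\rho\le S$. A $\rho$-separated subset of $T(\mathbb R^d)$ contained in a ball of radius $S$ has at most $(CkS/\rho)^{2d}$ points.*

*Proof.* We may assume that the space is finite-dimensional and that the ball is its unit ball. Take $N$ separated points.

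Let $(g,g_0)$ be a standard Gaussian vector. The function $x\mapsto\langle g,x\rangle+g_0$ has opposite signs at $x$ and $x'$ with probability $1/\pi$ times the angle between $(x,1)$ and $(x',1)$. For $|x|,|x'|\le1$, the sine of that angle is at least $|x-x'|/2$. So each pair of our points is separated with probability at least $\rho/(2\pi)$.

Take $q=d+\lfloor4\pi\rho^{-1}\log N\rfloor$ independent such functions. Since $\binom N2e^{-q\rho/(2\pi)}<1$, some realization gives the points $N$ distinct sign patterns with no zero entries. Compose these functions with $T$ and apply Warren's bound. For $a=N^{1/d}$ we obtain

$$
a\le4ek\,(1+4\pi\rho^{-1}\log a)\le Ck\rho^{-1}\sqrt a .
$$

Hence $a\le(Ck/\rho)^2$. ∎

**Lemma A.2.** *Let $\Psi:\mathbb R^N\to\mathbb R^m$, $m\le N$, be polynomial of degree at most $k$, and let $K=[-\frac12,\frac12]^N$. Then*

$$
\operatorname{vol}_m\Psi(K)\le(6k)^N\max_K\det(D\Psi\,D\Psi^{\mathsf T})^{1/2}.
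$$

*Proof.* Call the maximum $J$. The cube has $3^N$ relatively open faces. For a face $E$ of dimension $j\ge m$, let $\Psi_E$ be the restriction of $\Psi$, written in the $j$ free coordinates of $E$. Define

$$
L_E:E\times\mathbb R^m\to\mathbb R^j,\qquad L_E(x,\mu)=D\Psi_E(x)^{\mathsf T}\mu .
$$

By Sard's theorem we can choose $a\in\mathbb R^N$ such that, for every such $E$, the projection $a_E$ of $a$ on the free coordinates is a regular value of $L_E$. Then $\Sigma_E=L_E^{-1}(a_E)$ is a smooth $m$-dimensional manifold, possibly empty.

Almost every $y\in\Psi(K)$ avoids the images of the faces of dimension below $m$ and is a regular value of every $\Psi_E$. For such a $y$, minimize $\langle a,x\rangle$ over the compact set $K\cap\Psi^{-1}(y)$. A minimizer $x$ lies in some face $E$, and the Lagrange multiplier rule gives $\mu$ with $(x,\mu)\in\Sigma_E$.

Every $m\times m$ minor of $D\Psi$ is at most $J$ in absolute value. The area formula therefore gives

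$$
\operatorname{vol}_m\Psi(K)\le\sum_E\int_{\Sigma_E}|d\Psi_1\wedge\dots\wedge d\Psi_m|\le J\sum_E\sum_I\int_{\Sigma_E}|dx_I|,
$$

where $I$ ranges over the at most $2^N$ sets of $m$ free coordinates of $E$.

The last integral equals $\int\#\{(x,\mu)\in\Sigma_E:x_I=z\}\,dz$, taken over a unit cube. Almost every $z$ is a regular value of $x_I$ on $\Sigma_E$. The points counted are then nondegenerate solutions of the square system $L_E=a_E$, $x_I=z$. It has $j$ equations of degree at most $k$ and $m$ linear ones, so there are at most $k^N$ such points. ∎

The next lemma is a Nikolskii-type inequality, proved by the classical restriction to rays.

**Lemma A.3.** *Let $K=[-\frac12,\frac12]^d$. A vector-valued polynomial $q$ on $\mathbb R^d$ of degree at most $L=d(k-1)$ satisfies $\max_K|q|\le(ek)^{2d}\int_K|q|$.*

*Proof.* The case $k=1$ is trivial. Otherwise let $t_0<\dots<t_L$ be the extremal points of the Chebyshev polynomial of degree $L$ rescaled to $[k^{-2},1]$. Let $c_i$ be the values at $0$ of the Lagrange basis polynomials for these nodes.

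The $c_i$ alternate in sign, so $\sum|c_i|$ is the absolute value at $0$ of the rescaled Chebyshev polynomial. With $a=(1+k^{-2})/(1-k^{-2})$, this gives

$$
\sum_i|c_i|\le\big(a+\sqrt{a^2-1}\big)^L=\Big(\frac{k+1}{k-1}\Big)^{d(k-1)}\le e^{2d}.
$$

For $\xi_0,\xi\in K$ we have $q(\xi_0)=\sum_ic_i\,q(\xi_0+t_i(\xi-\xi_0))$. Take norms and integrate over $\xi\in K$. By convexity of $K$, each resulting integral is at most $t_i^{-d}\int_K|q|\le k^{2d}\int_K|q|$. ∎

**Lemma A.4.** *Let $T$ be as in Lemma A.1 and $K=[-\frac12,\frac12]^d$. A $\sqrt d$-separated subset of $T(K)$ has at most*

$$
e^{C\bar d}\int_K\det(I+DT^*DT)^{1/2}\,d\xi
$$

*points.*

*Proof.* Let $x_1,\dots,x_N$ be the points, and work in the finite-dimensional span of the coefficients of $T$. Put $m=3d$. Let $\Gamma$ be a matrix from that span to $\mathbb R^m$ with independent $\mathcal N(0,1/m)$ entries. Set $K'=[-\frac12,\frac12]^m$ and $K_i=\Gamma x_i+K'$.

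For $i\ne j$, the expected volume of $K_i\cap K_j$ is at most the maximum of the density of $\Gamma(x_i-x_j)$. This maximum is

$$
\Big(\frac{m}{2\pi|x_i-x_j|^2}\Big)^{m/2}\le\Big(\frac{\sqrt d}{|x_i-x_j|}\Big)^{3d}.
$$

Fix $i$, and group the other points according to $2^l\sqrt d\le|x_i-x_j|<2^{l+1}\sqrt d$. By Lemma A.1,

$$
\sum_j\mathbb E\operatorname{vol}(K_i\cap K_j)\le1+\sum_{l\ge0}(Ck2^{l+1})^{2d}\,2^{-3dl}\le e^{C\bar d}.
$$

The Cauchy–Schwarz inequality applied to $\sum_i\mathbf 1_{K_i}$ gives

$$
N^2\le\mathbb E\operatorname{vol}\Big(\bigcup_iK_i\Big)\cdot\sum_{i,j}\mathbb E\operatorname{vol}(K_i\cap K_j).
$$

Hence $N\le e^{C\bar d}\,\mathbb E\operatorname{vol}(\Gamma T(K)+K')$.

Apply Lemma A.2 to $\Psi(\xi,z)=\Gamma T(\xi)+z$ on the cube $K\times K'\subset\mathbb R^{4d}$. Its Jacobian is

$$
J_\Gamma(\xi)=\det\big(I_d+(\Gamma DT)^{\mathsf T}\Gamma DT\big)^{1/2}.
$$

By the Cauchy–Binet formula, $J_\Gamma$ is the Euclidean norm of the vector of all minors of $\Gamma DT$, including the empty minor $1$. That vector is a polynomial of degree at most $d(k-1)$. Lemmas A.2 and A.3 thus yield $N\le e^{C\bar d}\int_K\mathbb EJ_\Gamma$.

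Finally, fix $\xi$ and let $a_1,\dots,a_d$ be the singular values of $DT(\xi)$. In a basis of right singular vectors, the $i$-th column of $\Gamma DT$ has expected squared norm $a_i^2$, and the columns are independent. Hadamard's inequality gives

$$
\mathbb EJ_\Gamma^2\le\prod_i(1+a_i^2)=\det(I+DT^*DT).\qquad∎
$$

We now return to the model. Put $f_\theta(x,y)=p_\theta(y|x)/\alpha\in[0,1]$. For interior $\theta$, the gradient of $p_\theta$ vanishes wherever $p_\theta=0$. Elsewhere, (ii) gives $\alpha^{-2}p(y|x)\le1/p_\theta(y|x)$. Hence, for interior $\theta$,

$$
P\big[(\nabla f_\theta)^{\otimes2}\big]\preceq F(\theta). \tag{8}
$$

For $\varepsilon>0$ define

$$
\mathcal V(\varepsilon)=\mathbb E_\theta\det\Big(\big(1+(M/\varepsilon)^{1/s}\big)I+\varepsilon^{-1}F^{1/2}\Big).
$$

Then $\mathcal V(\varepsilon/4)\le4^d\mathcal V(\varepsilon)$. By (2) and (iv), for $\varepsilon<1$,

$$
\mathcal V(\varepsilon)\le\max\{1+M^{1/s},\sqrt\tau\}^d\,\varepsilon^{-d_\zeta(\varepsilon)}. \tag{9}
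$$

Set $\sigma=\varepsilon\sqrt d$ and $\delta^{-1}=\lfloor1+(M/\varepsilon)^{1/s}\rfloor$, so that $M\delta^s\le\varepsilon$. Divide $\Theta$ into $\delta^{-d}$ closed cubes of side $\delta$. On each cube write $f_\theta=T_\theta+r_\theta$, where $T_\theta$ is the Taylor polynomial of degree $k$ at the center. Its coefficients are bounded functions of $(x,y)$, because $T_\theta$ is uniformly bounded on the cube. By (i) and Taylor's formula, at every $(x,y)$,

$$
|\nabla r_\theta|_1\le\frac{(\delta/2)^{k-1}}{(k-1)!}\,k!\sqrt d\,M\delta^\beta\le\frac\sigma\delta . \tag{10}
$$

**Lemma A.5.** *Assume (i) and (ii), and let $\varepsilon>0$. Then $\Theta$ is covered by at most $e^{C\bar d}\mathcal V(\varepsilon)$ compact sets, called $\varepsilon$-cells, such that each cell lies in one cube and any two points $\theta,\theta'$ of a cell satisfy $\|f_\theta-f_{\theta'}\|_{L^2(P)}\le3\sigma$.*

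*Proof.* For each cube $Q$, choose a maximal $\sigma$-separated subset of $\{T_\theta:\theta\in Q\}\subset L^2(P)$. The cells are the preimages in $Q$ of the closed $\sigma$-balls around its points. By (10), $|r_\theta-r_{\theta'}|\le\sigma$ on $Q$, which gives the diameter bound.

To count the cells, write $\theta=\theta_Q+\delta\xi$, where $\theta_Q$ is the center of $Q$, and apply Lemma A.4 to $\tilde T(\xi)=T_\theta/\varepsilon$. By (8) and (10), almost everywhere,

$$
D\tilde T^*D\tilde T\preceq A_1+A_2,\qquad A_1=\frac{2\delta^2}{\varepsilon^2}F,\qquad A_2=\frac{2\delta^2}{\varepsilon^2}P\big[(\nabla r_\theta)^{\otimes2}\big],\qquad\operatorname{Tr}A_2\le2d .
$$

Positive semidefinite matrices satisfy $\det(I+A_1+A_2)\le\det(I+A_1)\,e^{\operatorname{Tr}A_2}$. Also, $\det(I+A_1)^{1/2}\le2^{d/2}\det(I+\delta\varepsilon^{-1}F^{1/2})$. So the number of cells in $Q$ is at most

$$
e^{C\bar d}\,\delta^{-d}\int_Q\det\big(I+\delta\varepsilon^{-1}F^{1/2}\big)\,d\theta=e^{C\bar d}\int_Q\det\big(\delta^{-1}I+\varepsilon^{-1}F^{1/2}\big)\,d\theta .
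$$

Summing over $Q$ proves the lemma. ∎

## Appendix B. Proof of the generalization bound

Dividing the loss by $B$, we assume $B=1$. Then $\ell_\theta(z)\in[0,1]$, and for each $z$ it is a $1$-Lipschitz function of $f_\theta(z)$. We use no other property of the loss, so every argument also applies to $1-\ell_\theta$. Continuity in $\theta$ reduces all suprema to countable ones.

We need four standard results. Let $b_i$ be independent uniform signs, and let $\Phi$ be the standard normal distribution function.

- **Symmetrization and contraction** [17, Lemma 6.3 and Theorem 4.12]. Let $g_h(z)=\varphi_z(h(z))$, where each $\varphi_z$ is $L$-Lipschitz and $\varphi_z(0)=0$. Then
$$\mathbb E\sup_h\Big|\sum_i\big(g_h(Z_i)-\mathbb Eg_h(Z_i)\big)\Big|\le4L\,\mathbb E\sup_h\Big|\sum_ib_ih(Z_i)\Big|.$$
- **Dudley's bound** [17, Chapter 11]. If $\mathcal A\subset\mathbb R^n$ contains $0$, lies in the ball of radius $S$ about $0$, and has Euclidean covering numbers $N(\rho)$, then
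$$\mathbb E\sup_{a\in\mathcal A}\Big|\sum_ib_ia_i\Big|\le C\int_0^S\sqrt{\log(2N(\rho))}\,d\rho .$$
- **Bousquet's inequality** [18]. Let $G=\sup_g\sum_ig(Z_i)$ over a countable class of centered functions with $|g|\le1$ and variance at most $a^2$. For $\mu\ge0$,
$$\log\mathbb Ee^{\mu(G-\mathbb EG)}\le(na^2+2\mathbb EG)(e^\mu-1-\mu).$$
- **Berry–Esseen.** If $U$ has variance $w^2>0$ and is a sum of i.i.d. centered variables bounded by $\lambda$ in absolute value, then $\sup_x|\mathbb P(U\le x)-\Phi(x/w)|\le\lambda/w$.

**Lemma B.1.** *Let $\mathcal C$ be an $\varepsilon$-cell, $\theta_0\in\mathcal C$ and $g_\theta=\ell_\theta-\ell_{\theta_0}$. Let $P'$ be a probability measure with $dP'/dP\le e^4$, and let $\mathbb E'$ denote expectation when the $Z_i$ are i.i.d. with law $P'$. Then, for $0\le\mu\le4$,*

$$
W=\sup_{\theta\in\mathcal C}\Big|\sum_{i=1}^n\big(g_\theta(Z_i)-P'g_\theta\big)\Big|\qquad\text{satisfies}\qquad\log\mathbb E'e^{\mu W}\le C\big(\bar d+n\mu^2\varepsilon^2d\big).
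$$

*Proof.* Put $h_\theta=f_\theta-f_{\theta_0}$. Then $|h_\theta|\le1$ and $P'h_\theta^2\le9e^4\sigma^2$ on $\mathcal C$. Define

$$
\mathcal R=\mathbb E'\sup_{\mathcal C}\Big|\sum_ib_ih_\theta(Z_i)\Big|,\qquad\hat S^2=\sup_{\mathcal C}\sum_ih_\theta(Z_i)^2 .
$$

Symmetrization and contraction give $\mathbb E'W\le4\mathcal R$ and $\mathbb E'\hat S^2\le Cn\sigma^2+8\mathcal R$.

Fix the sample, put $S=\hat S+\sigma\sqrt n$, and let $0<\rho\le S$. The vector $(h_\theta(Z_i))_i$ is the sum of a polynomial part $((T_\theta-T_{\theta_0})(Z_i))_i$ and a remainder.

- By (10), the polynomial parts have norm at most $S$ for $\theta\in\mathcal C$. By Lemma A.1, they are covered by $(CkS/\rho)^{2d}$ balls of radius $\rho/2$.
- By (10), subdividing the cube covers the remainders by $\lceil S/\rho\rceil^d$ balls of radius $\rho/2$.

Thus $N(\rho)\le(CkS/\rho)^{3d}$, and Dudley's integral is at most $CS\sqrt{\bar d}$. Averaging over the sample,

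$$
\mathcal R\le C\sqrt{\bar d}\,\big(\sigma\sqrt n+\sqrt{\mathcal R}\big),\qquad\text{so}\qquad\mathbb E'W\le4\mathcal R\le C\big(\sigma\sqrt{n\bar d}+\bar d\big).
$$

Bousquet's inequality for the functions $\pm(g_\theta-P'g_\theta)/2$ now gives

$$
\log\mathbb E'e^{\mu W}\le\mu\,\mathbb E'W+C\mu^2\big(n\sigma^2+\mathbb E'W\big)\le C\big(\bar d+n\mu^2\sigma^2\big).\qquad∎
$$

Write $S_\theta=n(R_n(\theta)-R(\theta))$, and define the tilted law $P_{\theta,\lambda}$ by

$$
\frac{dP_{\theta,\lambda}}{dP}=\frac{e^{\lambda\ell_\theta}}{Pe^{\lambda\ell_\theta}}\in\big[e^{-|\lambda|},e^{|\lambda|}\big]. \tag{11}
$$

**Proof of Theorem 5.1(b).** Fix an $\varepsilon$-cell $\mathcal C$ and a point $\theta_0\in\mathcal C$, and let $P'=P_{\theta_0,\lambda}$. For $\theta\in\mathcal C$, Jensen's inequality gives

$$
\begin{aligned}
\lambda S_\theta-n\psi_\theta(\lambda)&=\lambda S_{\theta_0}-n\psi_{\theta_0}(\lambda)+\lambda\sum_ig_\theta(Z_i)-n\log P'e^{\lambda g_\theta}\\
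&\le\lambda S_{\theta_0}-n\psi_{\theta_0}(\lambda)+|\lambda|W .
\end{aligned}
$$

The function $\exp(\lambda S_{\theta_0}-n\psi_{\theta_0}(\lambda))$ is the density of $P'^{\otimes n}$ with respect to $P^{\otimes n}$. The expected supremum over $\mathcal C$ is therefore at most $\mathbb E'e^{|\lambda|W}$. Since $n\lambda^2\varepsilon^2=1$, Lemma B.1 bounds this by $e^{C\bar d}$. Summing over the cells,

$$
\mathbb E\sup_\theta e^{\lambda S_\theta-n\psi_\theta(\lambda)}\le e^{C\bar d}\,\mathcal V\Big(\frac1{|\lambda|\sqrt n}\Big). \tag{12}
$$

Together with (9), this proves (5). ∎

**Proof of Theorem 5.1(a).** The first inequality in (4) is immediate. By (9) and the symmetry $\ell\mapsto1-\ell$, it suffices to prove

$$
\mathbb P\big(\exists\theta:\ S_\theta\ge nt\big)\le e^{C\bar d}\,\mathcal V(\varepsilon)\,\pi_n(t). \tag{13}
$$

Put $u=t\sqrt n/v\ge1$ and $\lambda_*=t/v^2\le10^{-4}$. Then $\varepsilon=1/(\lambda_*\sqrt n)\le v\le1/2$, and in particular $n\ge2$.

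*Step 1: tilting.* The number $\psi_\theta''(\lambda)$ is the variance of $\ell_\theta$ under $P_{\theta,\lambda}$. By (11),

$$
v_\theta^2/2\le\psi_\theta''(\lambda)\le2v_\theta^2\qquad(0\le\lambda\le\log2). \tag{14}
$$

Let $\Theta_1=\{\theta:v_\theta^2\ge v^2/8\}$, a nonempty compact set. For $\theta\in\Theta_1$, the equation $\psi_\theta'(\lambda_\theta)=t$ has a solution with

$$
\frac t{2v_\theta^2}\le\lambda_\theta\le\frac{2t}{v_\theta^2}\le16\lambda_* .
$$

Define

$$
I_\theta=\lambda_\theta t-\psi_\theta(\lambda_\theta)=\max_{0\le\lambda\le\log2}\big(\lambda t-\psi_\theta(\lambda)\big).
$$

This is continuous on $\Theta_1$; let $I_*$ be its minimum. By (14), $I_\theta\le t^2/v_\theta^2$, so $nI_*\le u^2$.

Let $U_\theta=\lambda_\theta(S_\theta-nt)$. Under $\mathbb P'=P_{\theta,\lambda_\theta}^{\otimes n}$, it is a sum of i.i.d. centered variables bounded by $\lambda_\theta$. By (14), its standard deviation $w$ lies in $[u/3,8u]$. Moreover,

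$$
d\mathbb P=e^{-nI_\theta-U_\theta}\,d\mathbb P'. \tag{15}
$$

*Step 2: the pointwise probability.* Take $\theta\in\Theta_1$ with $I_\theta=I_*$. Since $1/w\le3$ and $\Phi'(3)>0.0044$, the Berry–Esseen bound gives

$$
\mathbb P'(0<U_\theta\le1)\ge\frac{\Phi'(3)-32\lambda_*}{w}\ge\frac{10^{-3}}{8u}.
$$

By (15),

$$
\pi_n(t)\ge c\,u^{-1}e^{-nI_*}. \tag{16}
$$

*Step 3: parameters of small variance.* For $\theta\notin\Theta_1$, (14) gives $n\psi_\theta(4\lambda_*)\le2u^2$, while $4\lambda_*nt=4u^2$. By (12) and Markov's inequality,

$$
\mathbb P\big(\exists\theta\notin\Theta_1:\ S_\theta\ge nt\big)\le e^{C\bar d}\,\mathcal V(\varepsilon/4)\,e^{-2u^2}\le e^{C\bar d}\,\mathcal V(\varepsilon)\,u^{-1}e^{-nI_*}. \tag{17}
$$

*Step 4: the center of a cell.* Let $\mathcal C$ be an $\varepsilon$-cell that meets $\Theta_1$. Choose $\theta_0$ to minimize $I_\theta$ over $\mathcal C\cap\Theta_1$. Put $\lambda_0=\lambda_{\theta_0}$, $P'=P_{\theta_0,\lambda_0}$ and $U=U_{\theta_0}$. Then $(P'-P)\ell_{\theta_0}=t$ and $\mathrm{KL}(P'\|P)=I_{\theta_0}$.

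For $\theta\in\mathcal C\cap\Theta_1$, the entropy inequality $P'g-\log Pe^g\le\mathrm{KL}(P'\|P)$ gives

$$
\lambda_\theta(P'-P)\ell_\theta-\psi_\theta(\lambda_\theta)\le I_{\theta_0}\le I_\theta=\lambda_\theta t-\psi_\theta(\lambda_\theta).
$$

Hence $(P'-P)\ell_\theta\le t$, that is, $(P'-P)g_\theta\le0$.

Split the sample into two blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $W_1,W_2$ be the suprema of Lemma B.1 for the two blocks. For $\theta\in\mathcal C\cap\Theta_1$,

$$
S_\theta=S_{\theta_0}+\sum_i\big(g_\theta(Z_i)-P'g_\theta\big)+n(P'-P)g_\theta\le S_{\theta_0}+W_1+W_2 .
$$

So if $S_\theta\ge nt$ for some such $\theta$, then $U\ge-2\lambda_0W_j$ for $j=1$ or $j=2$.

*Step 5: conditioning on one block.* Under $\mathbb P'$, condition on block $j$. This fixes $W_j$. The other block contributes to $U$ an independent sum with standard deviation at least $w/2\ge u/6$. By the Berry–Esseen bound, the conditional law of $U$ gives mass at most $C/u$ to every interval of length one. Summing over consecutive intervals,

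$$
\mathbb E'\big[e^{-U}\mathbf 1_{\{U\ge-2\lambda_0W_j\}}\,\big|\,\text{block }j\big]\le\frac Cu\,e^{2\lambda_0W_j}.
$$

We have $2\lambda_0\le4$ and $n(2\lambda_0)^2\varepsilon^2\le32^2$. So (15) and Lemma B.1 give

$$
\mathbb P\big(\exists\theta\in\mathcal C\cap\Theta_1:\ S_\theta\ge nt\big)\le\frac Cu\,e^{-nI_{\theta_0}}\sum_{j=1}^2\mathbb E'e^{2\lambda_0W_j}\le e^{C\bar d}\,u^{-1}e^{-nI_*}.
$$

Sum over the cells of Lemma A.5, add (17), and use (16). This proves (13). ∎

## Appendix C. Proof of optimality

In this appendix, constants may depend on $d$ and $s$.

**The models.** Take $r=1$ for part (a) and $r=0$ for part (b). Let $\bar\theta$ denote the last $d-r$ coordinates of $\theta$. Fix a smooth function $\phi$ with compact support in $(-\frac12,\frac12)^{d-r}$ and $0\le\phi\le1=\phi(0)$.

Let $\mathcal Q$ be a family of cubes in $[0,1]^{d-r}$ with disjoint interiors, centers $a_Q$ and sides $\delta_Q$. Put

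$$
\phi_Q(\bar\theta)=\delta_Q^s\,\phi\big((\bar\theta-a_Q)/\delta_Q\big).
$$

Let $(X,Y)$ be uniform on $[0,1]^2$. Let $w_0,w_1$ and $(w_Q)_{Q\in\mathcal Q}$ be distinct Rademacher functions of $x$. They take the values $\pm1$, have mean zero, and are orthonormal. Define

$$
\omega_\theta=w_0\cos(r\theta_1)+w_1\sin(r\theta_1),\qquad\Xi_\theta=\sum_Qw_Q\,\phi_Q(\bar\theta),\qquad h_\theta=\omega_\theta\cos\Xi_\theta+\sin\Xi_\theta .
$$

For $\bar\theta\in Q$ we have $h_\theta=\omega_\theta\cos\phi_Q+w_Q\sin\phi_Q$, and outside the cubes $h_\theta=\omega_\theta$. Thus $h_\theta$ has mean $0$ and variance $1$, and $|h_\theta|\le2$.

Let $\chi(y)=1$ for $y\le1/2$ and $\chi(y)=-1$ otherwise. Set

$$
p_\theta(y|x)=1+\chi(y)\Big(\frac12+\frac{h_\theta(x)}8\Big),\qquad\mathfrak L(a,a')=\min\{|a-a'|,1\}.
$$

The densities lie in $[1/4,7/4]$, and $\ell_\theta=\frac12+\frac18h_\theta$. So (ii) and (iii) hold with $\alpha=2$ and $\Lambda=1$, and we have $B=2$ and $v=1/8$.

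The bumps have disjoint supports and satisfy $\|D^i\phi_Q\|\le C\delta_Q^{s-i}$ for $i\le k$. The $\beta$-Hölder seminorm of $D^k\phi_Q$ does not depend on $Q$. Hence the series $\Xi_\theta$ converges in $C^k$, and (i) holds with $M$ independent of $\mathcal Q$. Integrating in $y$ gives

$$
F(\theta)=\frac1{64}\int_0^1\frac{(\nabla h_\theta)^{\otimes2}}{1-\ell_\theta^2}\,dx .
$$

So $F$ is comparable, as a quadratic form, to $G=\int_0^1(\nabla h_\theta)^{\otimes2}\,dx$. It is also uniformly Lipschitz when $s\ge2$.

**A lower bound from separated parameters.** Suppose that $N$ of the functions $h_\theta$ are $\rho$-separated in $L^2$, where $\rho\le1$, and that $u=1/(16\varepsilon)\ge1$ satisfies $u^2\rho^2\ge8\log N$. We claim that

$$
\mathcal U(\varepsilon)\ge N/4. \tag{18}
$$

Here $t_n=vu/\sqrt n$. Write $\bar\Phi=1-\Phi$. By the Berry–Esseen bound, $\pi_n(t_n)\to2\bar\Phi(u)$.

By the central limit theorem, the normalized deviations at the $N$ parameters converge to standard normal variables $G_1,\dots,G_N$. These are jointly Gaussian, with $\operatorname{Var}((G_i+G_j)/2)\le1-\rho^2/4$ for $i\ne j$. Since $e^{x^2/2}\bar\Phi(x)$ is decreasing,

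$$
\mathbb P(G_i>u,\,G_j>u)\le\bar\Phi\Big(\frac u{\sqrt{1-\rho^2/4}}\Big)\le\bar\Phi(u)\,e^{-u^2\rho^2/8}\le\frac{\bar\Phi(u)}N .
$$

Bonferroni's inequality gives $\mathbb P(\max_iG_i>u)\ge N\bar\Phi(u)/2$, and (18) follows.

**Proof of Theorem 6.1(a).** For the $j$-th model, let $\mathcal Q$ be the grid of side $\delta=2^{-j}$ in $[0,1]^{d-1}$. Orthonormality shows that, for $\bar\theta\in Q$, the matrix $G$ is block diagonal with blocks $\cos^2\phi_Q$ and $(\nabla\phi_Q)^{\otimes2}$. Hence $c\le\tau\le C$. The matrix $\hat F^{1/2}$ has one eigenvalue at most $C$, another at most $C\delta^{s-1}$, and $d-2$ eigenvalues equal to zero.

Take the parameters with $\theta_1\in\delta^s\mathbb Z\cap[0,1]$ and $\bar\theta\in\{a_Q\}$. Their number $N$ lies between $\delta^{-s-d+1}$ and $2\delta^{-s-d+1}$. The corresponding functions $h_\theta$ are $\delta^s/2$-separated: the distance is at least $\sqrt2\sin\delta^s$ for different cubes, and at least $2\cos(1)\sin(\delta^s/2)$ for the same cube.

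Therefore (18) applies at

$$
\varepsilon=\varepsilon_j=c_1\,\delta^s\,|\log\delta|^{-1/2}, \tag{19}
$$

provided $c_1$ is small enough. It gives

$$
\mathcal U(\varepsilon)\ge c\,|\log\varepsilon|^{-d/2}\,\varepsilon^{-1-(d-1)/s}.
$$

On the other hand, for $\zeta\le1/s$, formula (2) and the inequality $\delta^{-1}\le\varepsilon^{-1/s}$ give

$$
\varepsilon^{-d_\zeta(\varepsilon)}\le C\varepsilon^{-1}\Big(\varepsilon^{-\zeta}+\frac{\delta^{s-1}}\varepsilon\Big)\varepsilon^{-\zeta(d-2)}\le C\,|\log\varepsilon|^{1/2}\,\varepsilon^{-1-1/s-\zeta(d-2)}.
$$

Dividing the two estimates proves the claim. ∎

**Proof of Theorem 6.1(b).** For each $j\ge1$, tile the slab $\{2^{-j}\le\theta_1\le2^{1-j}\}$ of $\Theta$ by cubes of side $\delta_j=2^{-j^2}$. Let $\mathcal Q$ consist of all these cubes. This defines one model, with $\tau>0$. Its Fisher matrix is bounded and has rank at most one, since $G=(\nabla\phi_Q)^{\otimes2}$ on $Q$ and $G=0$ outside the cubes. By (3),

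$$
\varepsilon^{-d_\zeta(\varepsilon)}\le C\,\varepsilon^{-1-\zeta(d-1)}.
$$

The $2^{-j}\delta_j^{-d}$ centers in the $j$-th slab give $\delta_j^s/2$-separated functions. Define $\varepsilon_j$ by (19) with $\delta=\delta_j$. Then (18) yields

$$
\mathcal U(\varepsilon_j)\ge\varepsilon_j^{-d/s+o(1)}.
$$

Hence $\varepsilon_j^{d_\zeta(\varepsilon_j)}\,\mathcal U(\varepsilon_j)\to\infty$ whenever $1+\zeta(d-1)<d/s$, which is the stated range of $\zeta$. ∎
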